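\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fA}{\mathfrak{A}}

\begin{document}

\title{\textbf{Quantum Markov chains, replicas, and R\'{e}nyi information measures with integer exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Datta and Wilde characterized short quantum Markov chains and sufficient quantum channels by the vanishing of R\'{e}nyi measures built from fractional powers of density operators. We determine how much of this survives when only integer powers are allowed, as in the replica method. Let $d$ be the dimension of the conditioning system $C$. Call two states on $ABC$ $k$-equivalent if they agree exactly on all polynomials of degree at most $k$ that are invariant under unitaries on $C$. We prove that $k$-equivalence preserves the Markov property if and only if $k\geq d$, whereas degree four is enough for classical $C$. Bounding the conditional mutual information takes exponentially fewer replicas. For $k\geq2$, a state that is $k$-equivalent to a Markov chain has $I(A;B|C)\leq 6(\log d)/k$, and this is optimal up to a constant factor when $k$ is at most a small multiple of $\log d$. For positive definite states we also treat the odd orders $\alpha$, at which the R\'{e}nyi conditional mutual information has integer exponents of both signs. Its vanishing at all odd $\alpha$ with $0<|\alpha-1|\leq2m$ forces the Markov property if and only if $d<2m$. In every dimension it implies $I(A;B|C)\leq(\log d)/m$, with optimal constant. Finally, no finite list of trace expressions with integer exponents characterizes Markov chains or sufficiency in all dimensions. Both upper bounds on $I(A;B|C)$ come from a new inequality between this quantity and the rank of a product of replicas.
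\end{abstract}

\section{Introduction}

Conditional independence of random variables can be expressed by an entropy or by a polynomial. Three random variables form a Markov chain $A-C-B$ exactly when their conditional mutual information is zero, and also exactly when $p(a,b,c)\,p(c)=p(a,c)\,p(b,c)$ for all $a,b,c$. The second description extends to quantum systems $A$ and $B$ as long as $C$ is classical. A state $\sum_c p(c)\rho^c_{AB}\otimes|c\rangle\langle c|$ is a Markov chain if and only if
\begin{equation}
\left\Vert \rho_{ABC}\,\rho_C-\rho_{AC}\,\rho_{BC}\right\Vert_2^2=0. \label{eq:quartic}
\end{equation}
The left-hand side is a polynomial of degree four, however large $C$ is, and it does not refer to a basis of $C$.

A general state $\rho_{ABC}$ is a \emph{short quantum Markov chain}, or Markov chain for brevity, if
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho
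\end{equation}
vanishes, where $H$ is the von Neumann entropy \cite{HJPW04}. Berta, Seshadreesan, and Wilde \cite{BSW15} introduced the R\'{e}nyi version
\begin{equation}
I_\alpha(A;B|C)_\rho\equiv\frac{1}{\alpha-1}\log\Tr\left\{\rho_{ABC}^{\alpha}\rho_{AC}^{\frac{1-\alpha}{2}}\rho_C^{\frac{\alpha-1}{2}}\rho_{BC}^{1-\alpha}\rho_C^{\frac{\alpha-1}{2}}\rho_{AC}^{\frac{1-\alpha}{2}}\right\}. \label{eq:renyi}
\end{equation}
Datta and Wilde \cite{DW15} proved that, for any one $\alpha\in(0,1)\cup(1,2)$, a positive definite state is a Markov chain if and only if $I_\alpha=0$. They obtained this from a corresponding statement about the R\'{e}nyi relative entropy differences of \cite{SBW15}, whose vanishing means that a channel $\cN$ is \emph{sufficient} for a pair $\rho,\sigma$, that is, reversible on this pair by another channel.

Thus one trace of a product of powers detects the Markov property in every dimension. The powers, however, are fractional. Traces with positive integer powers are much more accessible, since they are expectation values on finitely many copies, or \emph{replicas}, of the state. It is natural to ask whether the theorem of \cite{DW15} can be improved to a criterion of this kind, which would be a quantum counterpart of \eqref{eq:quartic}. The following definition covers all such criteria at once.

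\begin{definition}[Replica equivalence]
For a state $\rho_{ABC}$ and $j\geq1$, let
\begin{equation}
\rho^{[j]}\equiv\rho_{A_1B_1C}\,\rho_{A_2B_2C}\cdots\rho_{A_jB_jC},
\end{equation}
where the factors act on separate copies of $AB$ and on a common system $C$. Two states on the same space are \emph{$k$-equivalent}, written $\rho\sim_k\tau$, if $\Tr_C\rho^{[j]}=\Tr_C\tau^{[j]}$ for all $j\leq k$.
\end{definition}

Equivalently, $\rho$ and $\tau$ agree on every polynomial of degree at most $k$ that is invariant under unitaries on $C$ (Lemma~\ref{lem:SW}). Such states have the same R\'{e}nyi entropies of orders $2,\ldots,k$ on every subsystem, and the same local unitary invariants up to degree $k$. No measurement on $k$ copies that lacks a reference frame for $C$ can distinguish them, however often it is repeated.

Earlier work has examined particular replica quantities. Newsom and Levin \cite{NL26} and Negari, Zou, and Hsieh \cite{NZH26} found spin chains in which the conditional mutual information decays as a power law, while the same linear combination of integer-order R\'{e}nyi entropies decays exponentially. This leaves open whether some other invariant does better. The recent R\'{e}nyi conditional mutual informations of \cite{RAW26,GBT26} are defined through matrix logarithms or interpolated norms, and so do not address the question. Duarte, Pavlov, and Wiesmann \cite{DPW23} began the study of the polynomial equations satisfied by quantum Markov chains, and computed equations of degree at most five for real three-qubit states. We are not aware of an earlier lower bound that grows with the dimension.

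One can also allow inverses. For positive definite states, \eqref{eq:renyi} makes sense for every real $\alpha\neq1$, and its exponents are all integers precisely when $\alpha$ is an odd integer. The closest work here is by Bluhm, Capel, Costa Rico, and Jen\v{c}ov\'{a} \cite{BCCJ25}. They studied the Belavkin--Staszewski Markov chains, defined by $\rho_{ABC}=\rho_{AC}\rho_C^{-1}\rho_{BC}$, and gave examples that are not Markov chains. These states form the first level of the hierarchy in Section~\ref{sec:odd}.

\section{Summary of results}

Throughout, $d$ is the dimension of $C$. The conditional mutual information that can be hidden from $k$ replicas is
\begin{equation}
\Gamma(k,d)\equiv\sup\left\{I(A;B|C)_\rho:\ \rho\sim_k\tau\text{ for some Markov chain }\tau\right\},
\end{equation}
where $A$ and $B$ may have any finite dimensions. Our results are as follows.

\begin{enumerate}
\item Deciding the Markov property takes exactly $d$ replicas: $\Gamma(k,d)=0$ if and only if $k\geq d$ (Theorem~\ref{thm:exact}). The examples for $k<d$ have classical bits $A$ and $B$.

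\item There is an absolute constant $c>0$ such that, for all $k\geq2$ and all $d$,
\begin{equation}
\left\lfloor\frac{c\log d}{k}\right\rfloor\leq\Gamma(k,d)\leq\frac{6\log d}{k} \label{eq:Gamma}
\end{equation}
(Theorem~\ref{thm:approx}). Hence, for fixed $\varepsilon>0$, the least $k$ with $\Gamma(k,d)\leq\varepsilon$ is $\Theta(\log d)$.

\item Let $\rho_{ABC}$ be positive definite, with $I_\alpha(A;B|C)_\rho=0$ for all odd $\alpha$ such that $0<|\alpha-1|\leq2m$. Then
\begin{equation}
I(A;B|C)_\rho\leq\frac{\log d-H(C)_\rho}{m}, \label{eq:odd-bound}
\end{equation}
and $(\log d)/m$ can be approached whenever $d$ is the $2m$-th power of an integer (Theorem~\ref{thm:odd-approx}). The hypothesis forces the Markov property if and only if $d<2m$ (Theorem~\ref{thm:odd-exact}).

\item No finite list of trace expressions with integer exponents, positive or negative, characterizes Markov chains or sufficient channels in all dimensions (Theorem~\ref{thm:integer} and Corollary~\ref{cor:suff}). Half-integer exponents do suffice, because the Petz recovery equation uses no others \cite{Petz88}.
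\end{enumerate}

The upper bounds in items 2 and 3 follow from Theorem~\ref{thm:rank}, which holds for all states. One half of it says that the operator Schmidt rank of $\rho^{[m]}$ across the cut $A_1\cdots A_m\,|\,B_1\cdots B_mC$ is at least $2^{mI(A;B|C)_\rho}$. We prove this theorem first. All our upper bounds assume exact equalities; they bound the number of replicas and say nothing about the precision with which the invariants would have to be measured.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional, and $\log$ is to base two. We use strong subadditivity and the following result of Hayden, Jozsa, Petz, and Winter \cite{HJPW04}. A state is a Markov chain if and only if some channel $C\to AC$ takes $\rho_{BC}$ to $\rho_{ABC}$, and also if and only if
\begin{equation}
\cH_C=\bigoplus_j\cH_{L_j}\otimes\cH_{R_j},\qquad\rho_{ABC}=\bigoplus_j q_j\,\rho_{AL_j}\otimes\rho_{R_jB}, \label{eq:HJPW}
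\end{equation}
for some probabilities $q_j$ and states $\rho_{AL_j}$, $\rho_{R_jB}$. The roles of $A$ and $B$ can be interchanged. If $\rho=\bigoplus_ip_i\rho^i$ with respect to an orthogonal decomposition of $\cH_C$, then the definition gives
\begin{equation}
I(A;B|C)_\rho=\sum_ip_i\,I(A;B|C)_{\rho^i}. \label{eq:sum}
\end{equation}

We also use a standard fact about erasing correlations by random unitaries, an idea of Groisman, Popescu, and Winter \cite{GPW05}. It is the quantum soft covering lemma \cite{AW02,CG22} for the uniform ensemble of Heisenberg--Weyl conjugates of $\xi_{AC}$ on $A$, whose Holevo information is $\log d_A-H(A|C)_\xi$.

\begin{lemma}\label{lem:cover}
Let $\xi_{AC}$ be a state, $d_A=\dim\cH_A$, and $\delta,\varepsilon>0$. For all large $N$ there are unitaries $U_1,\ldots,U_L$ on $\cH_A^{\otimes N}$, with $L\leq2^{N(\log d_A-H(A|C)_\xi+\delta)}$, such that
\begin{equation}
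\left\Vert\frac1L\sum_{l=1}^LU_l\,\xi_{AC}^{\otimes N}\,U_l^\dag-\left(\frac{I_A}{d_A}\otimes\xi_C\right)^{\otimes N}\right\Vert_1\leq\varepsilon.
\end{equation}
\end{lemma}

\subsection{Replica invariants}

Given bases $\{E_x\}$ and $\{F_y\}$ of the operators on $\cH_A$ and $\cH_B$, write
\begin{equation}
\rho_{ABC}=\sum_{x,y}E_x\otimes F_y\otimes M_{xy}.
\end{equation}
We call the $d\times d$ matrices $M_{xy}$ the \emph{coefficients} of $\rho$, and a product of $j$ of them a \emph{word} of length $j$. The same terms apply to any operator on $ABC$. By definition, $\rho\sim_k\tau$ means that corresponding words of length at most $k$ have equal traces. These traces are invariant polynomials, and by a classical argument they generate all others.

\begin{lemma}\label{lem:SW}
Let $f$ be a polynomial of degree at most $k$ in the entries of operators $O_1,\ldots,O_r$ on $ABC$. The Haar average of $f$ under simultaneous conjugation by unitaries on $C$ is a polynomial in the traces of words of length at most $k$ in the coefficients of $O_1,\ldots,O_r$.
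\end{lemma}

\begin{proof}
Write $f$ as a sum of terms $\Tr\{W(O_{i_1}\otimes\cdots\otimes O_{i_j})\}$ with $j\leq k$. By Schur--Weyl duality, averaging turns $W$ into a sum of operators on $(AB)^j$ tensored with permutations of the copies of $C$. After expanding the $O_i$, each cycle of a permutation contributes the trace of one word.
\end{proof}

\subsection{Rank inequalities}

Arrange the words of length $m$ in the block matrix
\begin{equation}
\mathbf{M}_m(\rho)\equiv\sum_{x_1,\ldots,x_m}\sum_{y_1,\ldots,y_m}|x_1\cdots x_m\rangle\langle y_1\cdots y_m|\otimes M_{x_1y_1}\cdots M_{x_my_m},
\end{equation}
and set
\begin{equation}
r_m(\rho)\equiv\rank\mathbf{M}_m,\qquad s_m(\rho)\equiv\rank\Tr_C\{\mathbf{M}_m\mathbf{M}_m^\dag\}.
\end{equation}
Neither number depends on the bases. The second is the operator Schmidt rank of $\rho^{[m]}$ across $A_1\cdots A_m\,|\,B_1\cdots B_mC$, since it is the rank of the Gram matrix of the block rows of $\mathbf M_m$.

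\begin{theorem}\label{thm:rank}
For every state $\rho_{ABC}$ and every $m\geq1$,
\begin{align}
m\,I(A;B|C)_\rho+H(C)_\rho&\leq\log r_m(\rho), \label{eq:r}\\
m\,I(A;B|C)_\rho&\leq\log s_m(\rho). \label{eq:s}
\end{align}
\end{theorem}

For trivial $C$ this says that the mutual information is at most the logarithm of the operator Schmidt rank, which can also be deduced from the bound on maximal correlation in \cite{Beigi13}. The difficulty in general is that $\rho^{[m]}$ has no normalizing factors between its replicas, so that the products are dominated by large eigenvalues which may carry almost no probability. We avoid it by following subspaces instead of states.

\begin{lemma}\label{lem:chain}
Let $\omega_0,\ldots,\omega_n$ be states on systems $C_0,\ldots,C_n$. For $1\leq i\leq n$, let $V_i:\cH_{B_i}\otimes\cH_{C_{i-1}}\to\cH_{A_i}\otimes\cH_{C_i}$ be a linear map with
\begin{equation}
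\Tr_{B_i}\{V_i^\dag V_i\}=\omega_{i-1},\qquad\Tr_{A_i}\{V_iV_i^\dag\}=\omega_i. \label{eq:match}
\end{equation}
Put $h_i\equiv H(V_iV_i^\dag)-H(\omega_i)$, and let $V\equiv V_n\cdots V_1$, a map from $B_1\cdots B_nC_0$ to $A_1\cdots A_nC_n$. Then
\begin{equation}
\log\rank V\geq H(\omega_n)+\sum_ih_i,\qquad\log\rank\Tr_{C_n}\{VV^\dag\}\geq\sum_ih_i.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta>0$, take $N$ large, and let $d_i=\dim\cH_{A_i}$. Apply Lemma~\ref{lem:cover} to each state $V_iV_i^\dag$ with $\varepsilon=1/(2n)$. This gives $L_i\leq2^{N(\log d_i-h_i+\delta)}$ unitaries $U_{i,l}$ on $A_i^N$. Define subspaces of $A_1^N\cdots A_i^NC_i^N$ recursively by
\begin{equation}
\Omega_0\equiv\cH_{C_0}^{\otimes N},\qquad\Omega_i'\equiv V_i^{\otimes N}\left(\cH_{B_i}^{\otimes N}\otimes\Omega_{i-1}\right),\qquad\Omega_i\equiv\sum_lU_{i,l}\,\Omega_i',
\end{equation}
and let $\Pi_i'$ and $\Pi_i$ be the projections onto $\Omega_i'$ and $\Omega_i$. Let $\pi_i$ be the maximally mixed state on $A_1^N\cdots A_i^N$, and put
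\begin{equation}
w_i\equiv\Tr\left\{\Pi_i\left(\pi_i\otimes\omega_i^{\otimes N}\right)\right\},\qquad w_0=1.
\end{equation}

We claim that $w_i\geq w_{i-1}-1/(2n)$. Let $Z\equiv\pi_{i-1}^{1/2}\otimes V_i^{\otimes N}$ and $\Pi\equiv I_{B_i^N}\otimes\Pi_{i-1}$. Since $\pi_{i-1}$ is a multiple of the identity, $Z\Pi Z^\dag$ is supported in $\Omega_i'$. Therefore
\begin{equation}
\Tr\{\Pi_i'ZZ^\dag\}\geq\Tr\{\Pi_i'Z\Pi Z^\dag\}=\Tr\{\Pi Z^\dag Z\}=w_{i-1},
\end{equation}
where the last step uses the first identity in \eqref{eq:match}. As $\Pi_i\geq U_{i,l}\Pi_i'U_{i,l}^\dag$, we get $\Tr\{\Pi_iU_{i,l}ZZ^\dag U_{i,l}^\dag\}\geq w_{i-1}$ for each $l$. By the choice of the unitaries and the second identity in \eqref{eq:match}, the average of $U_{i,l}ZZ^\dag U_{i,l}^\dag$ over $l$ is within $1/(2n)$ of $\pi_i\otimes\omega_i^{\otimes N}$ in trace norm. This proves the claim, and so $w_n\geq1/2$.

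Each $U_{i,l}$ acts on a system that the later maps leave alone. Hence $\Omega_n$ is the sum of the $L\equiv\prod_iL_i$ images of the range of $V^{\otimes N}$ under the unitaries $U_{1,l_1}\otimes\cdots\otimes U_{n,l_n}$. With $D\equiv\prod_id_i^N$, we have $L/D\leq2^{-N(\sum_ih_i-n\delta)}$. By the law of large numbers, the eigenvalues of $\omega_n^{\otimes N}$ that exceed $2^{-N(H(\omega_n)-\delta)}$ sum to at most $1/4$. Thus
\begin{equation}
\frac12\leq w_n\leq\frac14+\frac LD\,(\rank V)^N\,2^{-N(H(\omega_n)-\delta)}.
\end{equation}
Moreover, if $s=\rank\Tr_{C_n}\{VV^\dag\}$, then $\Omega_n$ lies in the tensor product of $\cH_{C_n}^{\otimes N}$ with a subspace of dimension at most $Ls^N$. This gives $1/2\leq Ls^N/D$. Letting $N\to\infty$ and then $\delta\to0$ proves both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Write $\rho_{ABC}=\Psi\Psi^\dag$ with $\Psi=\sum_{a,b}|a\rangle\otimes|b\rangle\otimes K_{ab}$, where $K_{ab}:\cH_D\to\cH_C$ for an auxiliary system $D$. The state $\omega_D\equiv\Psi^\dag\Psi=\sum_{a,b}K_{ab}^\dag K_{ab}$ has entropy $H(ABC)_\rho$. Define
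\begin{equation}
V_{\mathrm{o}}\equiv\sum_{a,b}|a\rangle\langle b|\otimes K_{ab}^\dag,\qquad V_{\mathrm{e}}\equiv\sum_{a,b}|a\rangle\langle b|\otimes K_{ab},
\end{equation}
which map $BC\to AD$ and $BD\to AC$, respectively. Direct multiplication gives
\begin{equation}
V_{\mathrm o}^\dag V_{\mathrm o}=\rho_{BC},\qquad\Tr_A\{V_{\mathrm o}V_{\mathrm o}^\dag\}=\omega_D=\Tr_B\{V_{\mathrm e}^\dag V_{\mathrm e}\},\qquad V_{\mathrm e}V_{\mathrm e}^\dag=\rho_{AC}.
\end{equation}
So Lemma~\ref{lem:chain} applies with $n=2m$, with $V_i=V_{\mathrm o}$ and $\omega_i=\omega_D$ for odd $i$, and with $V_i=V_{\mathrm e}$ and $\omega_i=\rho_C$ for even $i$. The operators $V_{\mathrm o}V_{\mathrm o}^\dag$ and $\rho_{BC}$ have the same nonzero eigenvalues. Hence $h_i=H(BC)-H(ABC)$ for odd $i$ and $h_i=H(AC)-H(C)$ for even $i$, and $\sum_ih_i=mI(A;B|C)$.

In the bases of matrix units, with $x=(a,a')$ and $y=(b,b')$, the coefficients of $\rho$ are $M_{xy}=K_{ab}K_{a'b'}^\dag$. Consequently $V=\mathbf M_m(\rho)$ up to the order of the tensor factors, and the theorem follows.
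\end{proof}

\section{Quantum Markov chains and replica invariants}

\subsection{Exact conditional independence}

\begin{theorem}\label{thm:exact}
If $\tau_{ABC}$ is a Markov chain and $\rho\sim_d\tau$, then $\rho$ is a Markov chain. Conversely, for every $d\geq2$ there are positive definite states $\rho\sim_{d-1}\tau$ on $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^d$, classical on $A$ and $B$, such that $\tau$ is a Markov chain and
\begin{equation}
I(A;B|C)_\rho\geq\frac1{5000\,d^3}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\rho\sim_d\tau$ and that $\tau$ is a Markov chain. For positive semidefinite $E$ on $A$ and $F$ on $B$, the $j$th power of the $d\times d$ matrix $\Tr_{AB}\{(E\otimes F)\rho\}$ has trace $\Tr\{(E\otimes F)^{\otimes j}\rho^{[j]}\}$. By Newton's identities, this matrix has the same spectrum as its counterpart for $\tau$. Now perform informationally complete measurements on $A$ and $B$, with outcome registers $\hat A$ and $\hat B$. The four entropies in $I(\hat A;\hat B|C)$ depend only on such spectra, so $I(\hat A;\hat B|C)_\rho=I(\hat A;\hat B|C)_\tau=0$.

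Some channel $C\to\hat AC$ therefore takes $\rho_{\hat BC}$ to $\rho_{\hat A\hat BC}$. The measurement $B\to\hat B$ is an injective linear map, so the same channel takes $\rho_{BC}$ to $\rho_{\hat ABC}$. Thus $I(\hat A;B|C)_\rho=0$, and some channel $C\to BC$ takes $\rho_{\hat AC}$ to $\rho_{\hat ABC}$. By injectivity of $A\to\hat A$, this channel takes $\rho_{AC}$ to $\rho_{ABC}$. Hence $\rho$ is a Markov chain.

For the converse we couple $A$ and $B$ to the two ends of a path. Let $n=\lceil d/2\rceil$, and on $\mathbb C^n$ set
\begin{equation}
P\equiv|1\rangle\langle1|,\quad Q\equiv|n\rangle\langle n|,\quad J\equiv\frac{P+Q}{n}+\sum_{i=1}^{n-1}\big(|i\rangle-|i+1\rangle\big)\big(\langle i|-\langle i+1|\big).
\end{equation}
Let $J'$ be the top left corner of $J$ of size $d-n$, and write $P$ also for the corresponding corner of $P$. Label the basis vectors of $A$ and $B$ by $a,b\in\{-h,h\}$, where $h=1/(2n)$, and define
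\begin{align}
\rho&\equiv\frac1{4Z}\sum_{a,b}|ab\rangle\langle ab|\otimes\big[J'\oplus(J+aP+bQ)\big],\\
\tau&\equiv\frac1{4Z}\sum_{a,b}|ab\rangle\langle ab|\otimes\big[(J'+aP)\oplus(J+bQ)\big],
\end{align}
with $Z\equiv\Tr J+\Tr J'\leq2d$. Both states are positive definite because $J+aP+bQ\geq J/2>0$. The state $\tau$ has the form \eqref{eq:HJPW}.

To see that $\rho\sim_{d-1}\tau$, we must show for $j<d$ and all $a_i,b_i$ that
\begin{equation}
\Tr(J')^j+\Tr\prod_{i=1}^j(J+a_iP+b_iQ)=\Tr\prod_{i=1}^j(J'+a_iP)+\Tr\prod_{i=1}^j(J+b_iQ).
\end{equation}
Expand the products. The terms without $P$ are the same on both sides. Since $J$ is tridiagonal, the trace of any other term is a sum over closed walks on $\{1,\ldots,n\}$ with steps of size at most one. A factor $P$ is a step that stays at $1$, and a factor $Q$ is a step that stays at $n$. It follows that
\begin{equation}
\text{a term with both $P$ and $Q$ and fewer than $2n$ factors has zero trace.} \label{eq:walk}
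\end{equation}
As $j<d\leq2n$, only the terms with $P$ and without $Q$ remain. For even $d$ they agree because $J'=J$. For odd $d$, a closed walk that pauses at $1$ and visits $n$ has at least $2n-1=d$ steps, so again they agree.

It remains to bound the conditional mutual information. Let $J_{ab}\equiv J+aP+bQ$ and $\phi(a,b)\equiv\Tr\{J_{ab}\ln J_{ab}\}$, and let $\mathbb E$ denote the average over independent uniform $a,b\in\{-h,h\}$. Averaging over $a$ or $b$ sets that variable to zero in $J_{ab}$, so
\begin{equation}
Z\ln2\cdot I(A;B|C)_\rho=\mathbb E\left[\phi(a,b)-\phi(a,0)-\phi(0,b)+\phi(0,0)\right]. \label{eq:mixed}
\end{equation}
As $R\to\infty$, the integral $-\int_0^R\ln(x+t)\,dt$ equals $x\ln x+o(1)$ plus an affine function of $x$, and affine functions cancel in \eqref{eq:mixed}. Put
\begin{equation}
u\equiv\langle1|(J+t)^{-1}|1\rangle=\langle n|(J+t)^{-1}|n\rangle,\qquad v\equiv\langle1|(J+t)^{-1}|n\rangle=\frac1{\det(J+t)}.
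\end{equation}
Then $\det(J_{ab}+t)=\det(J+t)\left[(1+au)(1+bu)-abv^2\right]$. With $f(a)\equiv a/(1+au)$, the right-hand side of \eqref{eq:mixed} becomes
\begin{equation}
\int_0^\infty\mathbb E\left[-\ln\left(1-v^2f(a)f(b)\right)\right]dt. \label{eq:integral}
\end{equation}
One checks that $\langle i|J^{-1}|j\rangle=(n+i-1)(2n-j)/(3n-1)$ for $i\leq j$. The diagonal entries of $J^{-1}$ are therefore less than $n$, so $0<v\leq u<n$ and $|vf(a)|<1$. Also,
\begin{equation}
v=\frac{\langle1|J^{-1}|n\rangle}{\det(I+tJ^{-1})}\geq\frac n3\,e^{-n^2t},\qquad|\mathbb Ef(a)|=\frac{h^2u}{1-h^2u^2}\geq h^2v.
\end{equation}
The integrand in \eqref{eq:integral} equals $\sum_{r\geq1}v^{2r}\left(\mathbb E[f(a)^r]\right)^2/r$. All terms are non-negative, and the first is at least $(hv)^4\geq6^{-4}e^{-4n^2t}$. So \eqref{eq:integral} is at least $1/(5184\,n^2)$. The claim follows from $Z\leq2d$ and $n\leq2d/3$.
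\end{proof}

The gap is polynomial, and not exponentially small, because the spectrum of $J$ approaches the singularity of $x\ln x$ at zero. The same mechanism produces the power laws in \cite{NL26,NZH26}. The example also bounds the degree of equations that need not be invariant.

\begin{corollary}
Let $d\geq2$. Any system of polynomial equations in the matrix entries whose solutions among the states on $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^d$ are exactly the Markov chains contains an equation of degree at least $d/2$.
\end{corollary}

\begin{proof}
Let $f$ have degree less than $d/2$ and vanish on all Markov chains. By Lemma~\ref{lem:SW}, the states of Theorem~\ref{thm:exact} satisfy $\int|f(U_C\rho U_C^\dag)|^2dU=\int|f(U_C\tau U_C^\dag)|^2dU=0$. Hence $f(\rho)=0$, although $\rho$ is not a Markov chain.
\end{proof}

\subsection{Approximate conditional independence}

For qubits $A$ and $B$, the conditional mutual information is at most two. Almost all of it can be hidden from $k$ replicas once $d$ is exponential in $k$.

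\begin{proposition}\label{prop:hide}
There is an absolute constant $K>1$ with the following property. For all $k\geq1$ and $\varepsilon\in(0,1]$ there are positive definite states $\rho\sim_k\tau$ on $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^d$, for some $d\leq K^k/\varepsilon^2$, such that $\tau$ is a Markov chain and $I(A;B|C)_\rho\geq2-\varepsilon$.
\end{proposition}

We first build a Markov chain near which the word traces can be adjusted freely, using a truncation of Voiculescu's Fock space model \cite{VDN92}. We then add a strongly correlated block whose weight is spread over many small eigenvalues, in the spirit of moment matching in entropy estimation \cite{WY16}.

\medskip
\begin{proof}
Let $\mathcal F$ have an orthonormal basis $|u\rangle$ indexed by the strings of length at most $k$ over $\{0,1,2,3\}$. Put $\ell_x|u\rangle=|xu\rangle$ if $|u|<k$ and $\ell_x|u\rangle=0$ otherwise, and let $T_x\equiv9\delta_{x0}I+\ell_x+\ell_x^\dag$. With the Pauli matrices $\sigma_0=I,\sigma_1,\sigma_2,\sigma_3$, we have $\sum_x\sigma_x\otimes T_x\geq I$. Hence
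\begin{equation}
\mu\equiv\sum_{x,y}\sigma_x\otimes\sigma_y\otimes M_{xy},\qquad M_{xy}\equiv T_x\otimes T_y,
\end{equation}
satisfies $\mu\geq I$ and is a multiple of a Markov chain with conditioning space $\mathcal F\otimes\mathcal F$. Moreover, $\Vert M_{xy}\Vert_\infty\leq121$ and $\Tr\mu=2^{O(k)}$. For a string $w$ of pairs $z=(x,y)$, write $M_w$ for the corresponding word, and define $T_u$ similarly.

The vector $T_u|\emptyset\rangle$ equals $|u\rangle$ plus a combination of shorter strings, so these vectors form a basis of $\mathcal F$. The recursion $|xu\rangle=(T_x-9\delta_{x0}I-\ell_x^\dag)|u\rangle$ shows by induction that the coordinates of $|u\rangle$ in this basis have absolute sum at most $11^{|u|}$. The dual basis vectors $\langle f_u|$ therefore have norm $2^{O(k)}$. If $w$ has component strings $u$ and $u'$, put $D_w\equiv|\emptyset\rangle\langle f_u|\otimes|\emptyset\rangle\langle f_{u'}|$. For strings of length at most $k$, including the empty string,
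\begin{equation}
\Tr\{D_wM_{w'}\}=\delta_{ww'},\qquad1\leq\Lambda\equiv\sum_w\Vert D_w\Vert_1=2^{O(k)}.
\end{equation}

Let $\mathcal T$ be the real vector space of complex functions $t(w)$, $1\leq|w|\leq k$, that are invariant under cyclic shifts of $w$ and are conjugated when $w$ is reversed. Give it the maximum norm. The word traces of any family of Hermitian matrices belong to $\mathcal T$. For $t\in\mathcal T$, let $\Delta_z(t)$ be the Hermitian part of $\sum_{|w|<k}t(zw)D_w/(|w|+1)$. The two symmetries of $t$ give
\begin{equation}
\Tr\{\Delta_z(t)M_w\}=\frac{t(zw)}{|w|+1}\quad(|w|<k),\qquad\Vert\Delta_z(t)\Vert_1\leq\Lambda\Vert t\Vert.
\end{equation}
Put $M_z'\equiv M_z+\Delta_z(t)$. In the expansion of $\Tr M_w'$, each of the $|w|$ terms linear in $t$ equals $t(w)/|w|$. Thus, if $\Lambda\Vert t\Vert\leq1$,
\begin{equation}
\Tr M_w'-\Tr M_w=t(w)+R(t)(w),\qquad\Vert R(t)\Vert\leq242^k\Lambda^2\Vert t\Vert^2,
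\end{equation}
where $R:\mathcal T\to\mathcal T$ is continuous. Let $r\equiv1/(2\cdot242^k\Lambda^2)$. If $t_0\in\mathcal T$ and $\Vert t_0\Vert\leq r/2$, the map $t\mapsto t_0-R(t)$ sends the ball of radius $r$ into itself, and it has a fixed point by Brouwer's theorem. At this point the word traces of $\mu'\equiv\sum_{x,y}\sigma_x\otimes\sigma_y\otimes M_{xy}'$ exceed those of $\mu$ by exactly $t_0$. Also $\mu'>0$, because $\Vert\mu'-\mu\Vert_\infty\leq16\Lambda r<1$.

Now let $\eta=\varepsilon/3$. A uniformly random Bell state on $AB$, with its label stored in a four-dimensional conditioning system, has conditional mutual information two. Mixing it slightly with the maximally mixed state $\pi$ gives a positive definite state $\omega$ with $\omega_{AB}=\pi_{AB}$ and conditional mutual information at least $2-\eta$. Put $\kappa\equiv\Tr\mu/\eta$ and $N\equiv\lceil4\kappa^2/r\rceil\geq\kappa$, and enlarge the conditioning system by a factor $\mathbb C^N$.

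Let $t_0$ be the word traces of $(\kappa/N)\,\pi\otimes I_N$ minus those of $(\kappa/N)\,\omega\otimes I_N$. It vanishes at length one because $\omega_{AB}=\pi_{AB}$. The Pauli coefficients of a state have trace norm at most one, so for $|w|\geq2$,
\begin{equation}
|t_0(w)|\leq2N(\kappa/N)^{|w|}\leq2\kappa^2/N\leq r/2.
\end{equation}
Choose $\mu'$ for this $t_0$. Then $\Tr\mu'=\Tr\mu=\eta\kappa$, and the states
\begin{equation}
\rho\equiv\frac1{1+\eta}\left[\left(\omega\otimes\frac{I_N}N\right)\oplus\frac{\mu'}\kappa\right],\qquad\tau\equiv\frac1{1+\eta}\left[\left(\pi\otimes\frac{I_N}N\right)\oplus\frac\mu\kappa\right]
\end{equation}
are $k$-equivalent. By \eqref{eq:sum}, $\tau$ is a Markov chain and $I(A;B|C)_\rho\geq(2-\eta)/(1+\eta)\geq2-\varepsilon$. Finally, $d=4N+(\dim\mathcal F)^2\leq2^{O(k)}/\varepsilon^2$.
\end{proof}

The rank inequality shows that the exponential dimension is unavoidable.

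\begin{theorem}\label{thm:approx}
If $\tau_{ABC}$ is a Markov chain and $\rho\sim_{2m}\tau$ with $m\geq1$, then
\begin{equation}
I(A;B|C)_\rho\leq\frac{2\log d}{m}.
\end{equation}
Furthermore, \eqref{eq:Gamma} holds for all $k\geq2$ and all $d$, with $c=1/\log K$.
\end{theorem}

\begin{proof}
Use Hermitian bases, so that the coefficients are Hermitian. The entries of $\Tr_C\{\mathbf M_m\mathbf M_m^\dag\}$ are then sums of traces of words of length $2m$, and so $s_m(\rho)=s_m(\tau)$. By \eqref{eq:HJPW},
\begin{equation}
\tau^{[m]}=\bigoplus_jq_j^m\left(\tau_{A_1L_j}\cdots\tau_{A_mL_j}\right)\otimes\left(\tau_{R_jB_1}\cdots\tau_{R_jB_m}\right).
\end{equation}
Hence $s_m(\tau)\leq\sum_j(\dim\cH_{L_j})^2\leq d^2$, and \eqref{eq:s} gives the first claim. The upper bound in \eqref{eq:Gamma} follows with $m=\lfloor k/2\rfloor\geq k/3$.

For the lower bound, take the states of Proposition~\ref{prop:hide} with $\varepsilon=1$. Tensor powers preserve $k$-equivalence and the Markov property. The $n$th powers, with $n=\lfloor\log d/(k\log K)\rfloor$, have a conditioning space that embeds in $\mathbb C^d$, and $\rho^{\otimes n}$ has conditional mutual information at least $n$.
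\end{proof}

\section{Quantum Markov chains, sufficiency, and integer exponents of both signs}\label{sec:odd}

All states in this section are positive definite. For integers $s$ and $l$, define
\begin{equation}
Z_s\equiv\rho_{AC}^s\rho_C^{-s}\rho_{BC}^s,\qquad X_l\equiv\rho_C^l\rho_{AC}\rho_C^{-l-1},\qquad Y_l\equiv\rho_C^l\rho_{BC}\rho_C^{-l-1}.
\end{equation}

\subsection{R\'{e}nyi conditional mutual information of odd order}

\begin{lemma}\label{lem:order}
For a positive definite state $\rho=\rho_{ABC}$ and $m\geq1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $I_\alpha(A;B|C)_\rho=0$ for all odd integers $\alpha$ with $0<|\alpha-1|\leq2m$.
\item[(b)] $\rho^s=Z_s$ for $s=1,\ldots,m$.
\item[(c)] $\rho=X_0Y_0\rho_C$, and $[X_l,Y_{l'}]=0$ whenever $|l-l'|<m$.
\end{enumerate}
They hold for every $m$ if and only if $\rho$ is a Markov chain.
\end{lemma}

We say that such a state is \emph{Markov to order $m$}. Order one is the Belavkin--Staszewski condition, for which the equivalence of (b) and (c) is part of \cite[Theorem~3.3]{BCCJ25}. The last assertion is a discrete version of \cite[Proposition~4.2]{BCCJ25}.

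\medskip
\begin{proof}
For $\alpha=1-2s$, the trace in \eqref{eq:renyi} is $\Vert\rho^{1/2-s}Z_s\Vert_2^2$. If (b) holds, taking inverses and adjoints gives $\rho^{-s}=Z_{-s}$ as well, and (a) follows. Conversely, assume (a), let $1\leq s\leq m$, and suppose that $\rho^{s-1}=Z_{s-1}$, which is trivial for $s=1$. Then
\begin{equation}
\Tr\{\rho^{1-s}Z_s\}=\Tr\{Z_{s-1}^{-1}Z_s\}=\Tr\{\rho_C^{s-1}\rho_{AC}\rho_C^{-s}\rho_{BC}\}=1.
\end{equation}
Therefore $\Vert\rho^{1/2-s}Z_s-\rho^{1/2}\Vert_2^2=\Vert\rho^{1/2-s}Z_s\Vert_2^2-1=0$. This proves (b) by induction.

Both (b) and (c) include $\rho=Z_1=X_0Y_0\rho_C$. Given this, $\rho^s=Z_s$ is equivalent to
\begin{equation}
(X_0Y_0)(X_1Y_1)\cdots(X_{s-1}Y_{s-1})=(X_0\cdots X_{s-1})(Y_0\cdots Y_{s-1}). \label{eq:shuffle}
\end{equation}
So (c) implies (b). Now assume (b). By taking adjoints, it also holds with $A$ and $B$ interchanged, and the case $s=1$ gives $[X_0,Y_0]=0$. Conjugation by $\rho_C$ shifts both indices of a commutator. Suppose that $2\leq s\leq m$ and that the commutators with $|l-l'|\leq s-2$ vanish. The left-hand side of \eqref{eq:shuffle} is then $X_0\cdots X_{s-2}\,Y_0X_{s-1}\,Y_1\cdots Y_{s-1}$. Cancelling invertible factors gives $[X_{s-1},Y_0]=0$, and by symmetry $[X_0,Y_{s-1}]=0$. This proves (c) by induction.

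A state of the form \eqref{eq:HJPW} satisfies (b) for all $s$, by inspection of each block. Conversely, as a function of real $s$, each entry of $\rho^s-\rho_{AC}^s\rho_C^{-s}\rho_{BC}^s$ is a finite linear combination of exponentials $\lambda^s$ with $\lambda>0$. If it vanishes at all positive integers, it vanishes identically, by the Vandermonde determinant. Differentiating at $s=0$ gives $\log\rho=\log\rho_{AC}-\log\rho_C+\log\rho_{BC}$, and hence $I(A;B|C)_\rho=0$.
\end{proof}

Our examples have a common form. Let $G$ and $S$ be positive definite operators on $C$. Let $\xi_{AC}$ and $\xi_{BC}$ be positive definite with $\Tr_A\xi_{AC}=\Tr_B\xi_{BC}=I_C$, and suppose that $S$, $\xi_{AC}$, and $\xi_{BC}$ commute with one another. Consider the state
\begin{equation}
\rho\propto G\,\xi_{AC}\,\xi_{BC}\,S\,G. \label{eq:form}
\end{equation}
Then $\rho_C\propto GSG$. With $W\equiv SG^2$, we find $X_l=GW^l\xi_{AC}W^{-l}G^{-1}$ and likewise for $Y_l$, so $\rho=X_0Y_0\rho_C$. By (c), this state is Markov to order $m$ if and only if
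\begin{equation}
\left[W^l\xi_{AC}W^{-l},\xi_{BC}\right]=0=\left[\xi_{AC},W^l\xi_{BC}W^{-l}\right]\qquad\text{for }0\leq l<m. \label{eq:cone}
\end{equation}

\begin{theorem}\label{thm:odd-approx}
A positive definite state that is Markov to order $m$ satisfies \eqref{eq:odd-bound}. If $d=q^{2m}$ for an integer $q\geq2$, there are such states with $\dim\cH_A=\dim\cH_B=q$ and with $I(A;B|C)$ arbitrarily close to $(\log d)/m$.
\end{theorem}

\begin{proof}
Let a superscript $(i)$ indicate the $i$th copy of $A$ or $B$. By Lemma~\ref{lem:order}(c),
\begin{equation}
\rho^{[m]}=X_0^{(1)}Y_0^{(1)}\cdots X_{m-1}^{(m)}Y_{m-1}^{(m)}\rho_C^m=\left(X_0^{(1)}\cdots X_{m-1}^{(m)}\right)\left(Y_0^{(1)}\cdots Y_{m-1}^{(m)}\rho_C^m\right).
\end{equation}
The first factor acts on $A_1\cdots A_mC$ and the second on $B_1\cdots B_mC$. So $\mathbf M_m(\rho)$ is a column of $d\times d$ blocks times a row of such blocks. Thus $r_m(\rho)\leq d$, and \eqref{eq:r} gives \eqref{eq:odd-bound}.

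For sharpness we iterate the entanglement swapping used in \cite[Proposition~4.3]{BCCJ25}. Let $C$ consist of $2m$ sites of dimension $q$. On a pair of such systems put $\xi\equiv(1-\varepsilon)q\Phi+\varepsilon I/q$, where $\Phi$ is the standard maximally entangled state and $0<\varepsilon<1$. In \eqref{eq:form} take
\begin{equation}
G=\xi_{1,2}\,\xi_{3,4}\cdots\xi_{2m-1,2m},\quad S=\xi_{2,3}\cdots\xi_{2m-2,2m-1},\quad\xi_{AC}=\xi_{A,1},\quad\xi_{BC}=\xi_{B,2m}.
\end{equation}
For $0\leq l<m$, the operator $W^l\xi_{A,1}W^{-l}$ acts only on $A$ and the sites $1,\ldots,2l+1$, so it commutes with $\xi_{B,2m}$. Reflection of the chain gives the other half of \eqref{eq:cone}. As $\varepsilon\to0$, the operator in \eqref{eq:form} tends to a positive multiple of $\Phi_{AB}\otimes\Phi_{1,2}\otimes\cdots\otimes\Phi_{2m-1,2m}$, by entanglement swapping. Hence $I(A;B|C)_\rho\to2\log q=(\log d)/m$.
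\end{proof}

\begin{theorem}\label{thm:odd-exact}
If $d<2m$, every positive definite state that is Markov to order $m$ is a Markov chain. If $d\geq2m$, there is a positive definite state, with classical bits $A$ and $B$, that is Markov to order $m$ but not to order $m+1$.
\end{theorem}

\begin{proof}
Suppose that $d<2m$. Let $\mathcal P$ and $\mathcal Q$ be the sets of coefficients, in Hermitian bases, of $\rho_C^{-1/2}\rho_{AC}\rho_C^{-1/2}$ and $\rho_C^{-1/2}\rho_{BC}\rho_C^{-1/2}$. Put $\theta_z(\cdot)\equiv\rho_C^z(\cdot)\rho_C^{-z}$. By Lemma~\ref{lem:order}, $\theta_l(\mathcal P)$ commutes with $\mathcal Q$ for all integers $|l|<m$, and it suffices to extend this to all integers $l$.

For $t=0,1,2,\ldots$, let $\fA_t$ be the unital algebra generated by the sets $\theta_z(\mathcal P)$ with $z=-t/2,-t/2+1,\ldots,t/2$. It is closed under adjoints, and so it is isomorphic to a direct sum of full matrix algebras. If these have sizes $n_i$, put $\nu_t\equiv\sum_i(n_i-1)$. The algebras $\fA_t^\pm\equiv\theta_{\pm1/2}(\fA_t)$ are isomorphic to $\fA_t$, are adjoints of each other, and lie in $\fA_{t+1}$. We claim that
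\begin{equation}
\nu_{t+1}>\nu_t\qquad\text{unless}\qquad\fA_t^+=\fA_t^-. \label{eq:growth}
\end{equation}
Let $\lambda_{ji}$ be the multiplicity of the $i$th irreducible representation of $\fA_t^-$ in the $j$th irreducible representation of $\fA_{t+1}$. The latter has dimension $\sum_i\lambda_{ji}n_i$, so
\begin{equation}
\nu_{t+1}-\nu_t=\sum_j\Big(\sum_i\lambda_{ji}-1\Big)+\sum_i(n_i-1)\Big(\sum_j\lambda_{ji}-1\Big).
\end{equation}
Every row and column of $(\lambda_{ji})$ is nonzero, so all terms are non-negative. Suppose that they all vanish. By the first sum, each minimal central idempotent $e_i$ of $\fA_t^-$ acts as zero or as the identity in each block of $\fA_{t+1}$. It is thus a central idempotent of $\fA_{t+1}$, and hence Hermitian. If $n_i=1$, then $e_i\fA_t^-=\mathbb Ce_i$. If $n_i\geq2$, the second sum shows that $e_i\fA_{t+1}$ is a single block of size $n_i$, so $e_i\fA_t^-=e_i\fA_{t+1}$. In both cases $e_i\fA_t^-$ is closed under adjoints. Therefore $\fA_t^-=\fA_t^+$, which proves \eqref{eq:growth}.

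If $\fA_t^+=\fA_t^-$ for some $t\leq2m-3$, then $\theta_{t/2}(\fA_t)$ is invariant under $\theta_{\pm1}$. It therefore contains $\theta_l(\mathcal P)$ for every integer $l$, and it is generated by any $t+1$ consecutive ones among these sets. Choosing them with $|l|<m$ shows that it commutes with $\mathcal Q$. If there is no such $t$, then $\nu_{2m-2}\geq2m-2\geq d-1$, which forces $\fA_{2m-2}$ to be the algebra of all $d\times d$ matrices. This algebra commutes with $\mathcal Q$, so $\mathcal Q$ consists of scalars. In either case $\rho$ is a Markov chain.

Next let $d=2m$, $P=|1\rangle\langle1|$, and $Q=|2m\rangle\langle2m|$. In \eqref{eq:form} take
\begin{equation}
G=O^{\oplus m},\qquad S=1\oplus O^{\oplus(m-1)}\oplus1,\qquad O\equiv\begin{pmatrix}2&1\\1&2\end{pmatrix}, \label{eq:brick}
\end{equation}
together with $\xi_{AC}=\frac12\sum_{a}|a\rangle\langle a|\otimes(I+aP)$ and $\xi_{BC}=\frac12\sum_{b}|b\rangle\langle b|\otimes(I+bQ)$, where $a,b\in\{-\frac12,\frac12\}$. For $0\leq l<m$, the matrix $W^lPW^{-l}$ is supported in the top left corner of size $2l+1$, so it commutes with $Q$. By reflection, \eqref{eq:cone} holds. On the other hand, the range of $W^mPW^{-m}$ is spanned by $W^m|1\rangle$, whose first and last entries are both positive. This range is not invariant under $Q$, so \eqref{eq:cone} fails at $l=m$. For $d>2m$, extend $G$ and $S$ by the identity and $P$ and $Q$ by zero.
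\end{proof}

\subsection{Arbitrary integer exponents and sufficiency of quantum channels}

No other arrangement of integer powers avoids this dependence on the dimension. By an \emph{integer-power invariant of degree at most $k$} we mean a function of $\rho$ that is invariant under unitaries on $C$ and is a polynomial of degree at most $k$ in the entries of $\rho_{ABC}$, $\rho_{AC}$, $\rho_{BC}$, $\rho_C$, and their inverses.

\begin{theorem}\label{thm:integer}
Let $m\geq1$ and $d=4m$. There are positive definite states $\rho$ and $\tau$ on $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^d$ that agree on all integer-power invariants of degree less than $d/2$, such that $\tau$ is a Markov chain and $\rho$ is not.
\end{theorem}

\begin{proof}
With $G$, $S$, $P$, and $Q$ as in \eqref{eq:brick}, put $N_{ab}\equiv G(S+aP+bQ)G$ and
\begin{equation}
\rho\propto\sum_{a,b=\pm1/2}|ab\rangle\langle ab|\otimes(N_{ab}\oplus N_{00}),\qquad\tau\propto\sum_{a,b=\pm1/2}|ab\rangle\langle ab|\otimes(N_{a0}\oplus N_{0b}).
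\end{equation}
The normalizations are equal, and $\tau$ is a Markov chain. The first summand of $\rho$ is the example of Theorem~\ref{thm:odd-exact}, so $\rho$ is not a Markov chain, by \eqref{eq:sum}. Up to constant factors, the blocks of the marginals are obtained by setting $a$, $b$, or both to zero. By Lemma~\ref{lem:SW}, it suffices to show that $F(\mathbf a,\mathbf b)\equiv\Tr\prod_{i=1}^jN_{a_ib_i}^{e_i}$ satisfies
\begin{equation}
F(\mathbf a,\mathbf b)+F(\mathbf0,\mathbf0)-F(\mathbf a,\mathbf0)-F(\mathbf0,\mathbf b)=0 \label{eq:F}
\end{equation}
for $j<2m$, $e_i=\pm1$, and $a_i,b_i\in\{0,\pm\frac12\}$. We have
\begin{equation}
N_{ab}^{-1}=G^{-1}\left(S^{-1}-\frac a{1+a}P-\frac b{1+b}Q\right)G^{-1}.
\end{equation}
Expand $F$ and merge cyclically adjacent powers of $G$. Each term is a multiple of the trace of a product of $2j$ tridiagonal matrices, taken alternately from $\{S^{\pm1},P,Q\}$ and $\{G^{\pm2},I\}$. Only terms containing both $P$ and $Q$ survive in \eqref{eq:F}. Since $2j<4m$, they vanish by the argument for \eqref{eq:walk} with $n=2m$.
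\end{proof}

The linear growth of the degree is optimal. By Theorem~\ref{thm:odd-exact}, the invariant $\sum_{s=1}^{\lfloor d/2\rfloor+1}\Vert\rho^s-Z_s\Vert_2^2$, of degree at most $3d+6$, vanishes exactly on the positive definite Markov chains.

\begin{corollary}\label{cor:suff}
Fix finitely many scalar expressions formed from integer powers of $\rho$, $\sigma$, $\cN(\rho)$, and $\cN(\sigma)$ by linear combinations, products, traces, and applications of $\cN$ and $\cN^\dag$. There are two triples $(\rho,\sigma,\cN)$, with $\rho$ and $\sigma$ positive definite and $\cN$ the same partial trace, on which all the expressions agree, such that $\cN$ is sufficient in one triple and not in the other.
\end{corollary}

\begin{proof}
The channel $\Tr_A$ is sufficient for $\rho_{ABC}$ and $\rho_{AC}\otimes I_B$ exactly when $\rho_{ABC}$ is a Markov chain \cite{Petz88,HJPW04}. On such triples, each expression is an integer-power invariant whose degree is bounded independently of $d$. Apply Theorem~\ref{thm:integer} with $m$ large.
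\end{proof}

\section{Conclusion and open questions}

The fractional exponents in the characterizations of Datta and Wilde cannot be removed. With integer exponents, the degree needed to recognize a quantum Markov chain grows linearly in the dimension $d$ of the conditioning system, and for replica invariants it is exactly $d$. Exact agreement with a Markov chain nevertheless forces the conditional mutual information below any fixed positive constant at degree $\Theta(\log d)$.

Several questions remain. We have determined $\Gamma(k,d)$ up to constants for $2\leq k\leq c\log d$, and exactly for $k\geq d$. In between, Theorem~\ref{thm:exact} in dimension $k+1$ and Theorem~\ref{thm:approx} give only
\begin{equation}
\frac1{5000\,(k+1)^3}\leq\Gamma(k,d)\leq\frac{6\log d}k,
\end{equation}
and we do not know the true order. Next, our lower bounds apply in particular to polynomials that are invariant under unitaries on all three systems, but the upper bounds in Theorems~\ref{thm:exact} and~\ref{thm:approx} use fixed bases of $A$ and $B$. Do they persist, up to constants, without these bases? Finally, it would be interesting to find an analogue of Theorem~\ref{thm:rank} for a general relative entropy difference.

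\end{document}
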